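# Sharp thresholds for the oracle inequality of boosted hazards with trees of limited depth

Claude

*Autonomous unpublished manuscript*

> Lee, Chen and Ishwaran showed that their boosted hazard estimator converges to the best $L^2$-approximation of the true hazard when the span of the base learners is closed under exponentiation. Trees of limited depth do not have this property, and we determine how much of the oracle inequality survives for them. Closure is necessary for the leading constant to be one. With $p$ independent covariates, whether the constant is even bounded in $p$ depends on the ratio $K$ of the largest to the smallest value of the hazard. For stumps it is always bounded. For two splits there is an explicit threshold $K_*$, about 4.88 for balanced binary covariates. For $k\ge3$ splits the threshold is $1+\kappa_kp^{1-k/2}$, again with an explicit constant. Above the thresholds the oracle constant is exponential in $p$. For fixed $K>1$ and five or more splits it grows at the largest possible exponential rate. Capping the fitted hazard restores a dimension-free inequality.

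## 1. Introduction

Gradient boosting gives a nonparametric way to estimate a hazard that depends on many time-varying covariates. The method is due to Lee, Chen and Ishwaran [12], who prove two guarantees. The estimator is consistent if the log-hazard lies in the span $\mathcal F$ of the base learners. It satisfies an $L^2$ oracle inequality with leading constant one if $\mathcal F$ is closed under exponentiation. They compare the latter to least squares boosting, where stumps converge to the best additive approximation of the regression function.

Closure holds for the span of all trees, which requires trees that can split on every coordinate. The BoXHED implementations [14, 20] use a small number of splits or a small depth. For least squares, such a restriction only changes the class over which the oracle ranges. This paper shows that for hazards it can destroy the oracle inequality, and locates the point at which this happens.

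Earlier work on misspecified likelihoods addresses different questions. Hjort [6] describes the limit of a misspecified hazard estimator as the minimizer of a likelihood distance, and Rigollet [16] proves sharp oracle inequalities in Kullback–Leibler divergence. Barron and Sheu [1], Huang [8], and Huang and Stone [9] study growing log-linear models in a fixed dimension, under boundedness and smoothness conditions. Sandqvist [18] proves consistency of truncated boosted hazards when the true hazard lies in the closure of the model. To our knowledge, no earlier result decides whether the likelihood fit of a bounded hazard is near-optimal in $L^2$ uniformly in the dimension.

### 1.1. Framework

We use the setting of [12]. Failures occur on $(0,1]$ with intensity $\lambda(t,X(t))Y(t)$, where the covariates $X(t)\in\mathbb R^p$ and the at-risk indicator $Y(t)$ are predictable. The hazard takes values in an interval $[\Lambda_L,\Lambda_U]\subset(0,\infty)$. We say it has *ratio at most $K$* if $\Lambda_U\le K\Lambda_L$. The exposure measure is
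$$\mu(B)=\mathbb E\int_0^1Y(t)\,\mathbf 1\{(t,X(t))\in B\}\,dt,$$
and $\mu_n$ is its empirical version from $n$ independent subjects. With failure times $T_i$ and failure indicators $\Delta_i$, the empirical and population risks of a log-hazard $F$ are
$$R_n(F)=\int e^Fd\mu_n-\frac1n\sum_{i=1}^n\Delta_iF(T_i,X_i(T_i)),\qquad R(F)=\int(e^F-\lambda F)\,d\mu .$$

Let $\mathcal F$ be a finite-dimensional space of bounded functions that contains the constants and has a positive definite Gram matrix in $L^2(\mu)$. By [12, Proposition 2], $R$ has a unique minimizer $F^*$ in $\mathcal F$. The function $\lambda^*=e^{F^*}$ is characterized by
$$\int(\lambda^*-\lambda)F\,d\mu=0\quad\text{for all }F\in\mathcal F.\tag{1}$$
The proof of [12, Proposition 3] shows that the boosted estimator satisfies $\|\hat\lambda_{\rm boost}-\lambda^*\|_{\mu,2}\to0$ in probability, whether or not the model is correct. Put $\rho=\inf_{F\in\mathcal F}\|e^F-\lambda\|_{\mu,2}$. The oracle inequality
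$$\|\hat\lambda_{\rm boost}-\lambda\|_{\mu,2}^2\le \mathcal C\rho^2+o_p(1)$$
is therefore equivalent to
$$\|\lambda^*-\lambda\|_{\mu,2}^2\le \mathcal C\rho^2.\tag{2}$$

### 1.2. A bounded hazard can have a very large likelihood fit

Equation (1) fixes the integral of $\lambda^*$, whereas (2) concerns the integral of its square. To see the gap between them, take independent fair covariates $x_i=\pm1$ with average $\bar x$, and let $G=p\bar x^3/2$. This is a sum of trees with three splits. The point $(1,\dots,1)$ alone contributes $(e/2)^p$ to the mean of $e^{2G}$.

However, the moments of $e^G$ of degree at most three are close to those of the constant 1. The lemmas below show that they coincide with the moments of a hazard that is uniformly within $O(p^{-1/2})$ of 1. For that almost constant hazard, boosting converges to $e^G$.

The mechanism is related to the escape of mass in maximum entropy problems (Junk [11]) and to phase transitions in mean-field models (Ellis and Newman [5], Chatterjee and Diaconis [3]). Most of our work goes into showing that examples depending on a single sum determine the exact thresholds over all bounded hazards.

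### 1.3. Contributions of the paper

Section 2 shows that closure under exponentiation is necessary for (2) to hold with $\mathcal C=1$. It then reduces the size of $\mathcal C$ to the integrability of $\lambda^*$.

Section 3 contains the main results. Proposition 2 gives the threshold between a bounded and an exponentially large constant for every number of splits. Proposition 3 gives the exact exponential rate for five or more splits.

Section 4 shows that the failure occurs in ordinary uncensored studies and at polynomial sample sizes. It also shows that one covariate that moves with time is enough to defeat stumps, and it gives a remedy for independent designs. Section 5 lists what remains open. Longer proofs are in the Appendix.

## 2. The oracle constant

For given $\mu$ and $\mathcal F$, let $\mathcal C(\mathcal F,K)$ be the smallest constant for which (2) holds for every hazard of ratio at most $K$. Rescaling $\mu$ or $\lambda$ does not affect (2), so we normalize both as convenient.

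### 2.1. When the constant is one

**Proposition 1.** *Let $K>1$. Then $\mathcal C(\mathcal F,K)\le1$ if and only if, up to $\mu$-null sets, $e^G\in\mathcal F$ for every $G\in\mathcal F$.*

*Proof.* Sufficiency is [12, Proposition 4]. For necessity, fix $G$ and let $u$ be $e^G$ minus its $L^2(\mu)$-projection onto $\mathcal F$. For small $s\neq0$ the hazard $\lambda=e^{sG}+su$ has ratio at most $K$, and (1) gives $\lambda^*=e^{sG}$.

If $\mathcal C\le1$, no positive multiple of $\lambda^*$ is closer to $\lambda$, so $\int e^{sG}u\,d\mu=0$. This integral is an entire function of $s$. It therefore also vanishes at $s=1$, where it equals $\|u\|_{\mu,2}^2$. ∎

### 2.2. Specifying the learners and the design

As in [12], split points lie on a finite grid, and a *grid function* is a function that is constant on its cells. Let $\mathcal F_k$ be the span of the trees with at most $k$ splits. It consists of all sums of grid functions that each depend on at most $k$ of the coordinates $x_0=t,x_1,\dots,x_p$. Indeed, each leaf involves at most $k$ coordinates, and each orthant in $k$ coordinates is a leaf of such a tree. Trees of depth $k$ have the same span.

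Until Section 4 we impose the following condition.

**Assumption 1.** *The measure $\mu$ is proportional to $P=\pi_0\otimes\pi^{\otimes p}$. Here $\pi_0$ is a law on $[0,1]$ that charges every time bin, and $\pi$ is a law on $q\ge2$ covariate levels whose smallest mass is $a>0$.*

Such a design is available for every hazard. Scale $\lambda$ so that $\Lambda_U=1$, let $X(\cdot)$ be any external process with $X(t)\sim\pi^{\otimes p}$ for each $t$, and censor at rate $1-\lambda$. Then $\mu=e^{-t}dt\otimes\pi^{\otimes p}$.

Write $\mathcal C_k(p,K)=\mathcal C(\mathcal F_k,K)$. The expectation $E$, the norms $\|\cdot\|_r$ and the error $\rho$ now refer to $P$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_k$, so that (1) reads $\Pi\lambda^*=\Pi\lambda$. Constants $c,C$ may depend on $k,\pi_0,\pi$, the time grid and other fixed parameters, but never on $p$ or on the particular hazard.

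Let $a_0$ be the smallest mass of a time bin or covariate level. The hypercontractive inequality for finite product spaces [13, Theorem 10.21] gives
$$\|F\|_r\le(r/a_0)^{k/2}\|F\|_2\qquad(F\in\mathcal F_k,\ r\ge2).\tag{3}$$
By Hölder's inequality and duality, for $F\in\mathcal F_k$ and $r>1$,
$$\|F\|_2\le C\|F\|_1,\qquad\|\Pi u\|_2\le C_r\|u\|_r,\qquad E[F^2\mathbf 1_A]\le\tfrac12\|F\|_2^2\ \text{ if }P(A)\le c.\tag{4}$$
In the ANOVA decomposition $F=\sum_{|S|\le k}F_S$ we have $\|F_S\|_\infty\le a_0^{-k/2}\|F_S\|_2$. Hence, if $F$ has $M$ nonzero components,
$$\|F\|_\infty\le CM^{1/2}\|F\|_2\le Cp^{k/2}\|F\|_2.\tag{5}$$

### 2.3. Reduction to integrability

Upper bounds on $\mathcal C_k$ come from the following lemma.

**Lemma 1.** *Suppose $1/K\le\lambda\le K$. There are constants $B$ and $\varepsilon_0>0$ such that:*

*(a) $\|F^*\|_2\le B$, and $\|F^*-G\|_2\le C\|e^G-\lambda\|_2$ for every $G\in\mathcal F_k$ with $\|e^G-\lambda\|_2\le\varepsilon_0$;*

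*(b) $\|\lambda^*-\lambda\|_2\le C_r\|\lambda^*\|_r\,\rho$ for every $r>2$;*

*(c) $\|(\lambda^*\wedge K)-\lambda\|_2\le C\rho$.*

For lower bounds we choose the limit $e^G$ first and find a hazard for it afterwards. The next lemma corrects an approximate match of moments to an exact one.

**Lemma 2.** *For every integrable $u$ there is a grid function $v$ with $\Pi v=\Pi u$ and $\|v\|_\infty\le C\|\Pi u\|_2$.*

*Proof.* By (4), $|E[uF]|\le C\|\Pi u\|_2\|F\|_1$ on $\mathcal F_k$. Extend this functional to all grid functions by the Hahn–Banach theorem, and let $v$ represent the extension. ∎

## 3. Thresholds

### 3.1. Strategy for locating the thresholds

The thresholds are governed by the least likely covariate level. Put $b=\sqrt{(1-a)/a}$. Let $\zeta_i=b$ when $x_i$ equals a fixed level of mass $a$, and $\zeta_i=-1/b$ otherwise. These variables have mean zero and variance one. Their average $\bar\zeta$ has the rate function
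$$I(y)=\mathrm{KL}\big(\mathrm{Ber}(a+y\sqrt{a(1-a)})\,\big\|\,\mathrm{Ber}(a)\big),\qquad -1/b\le y\le b.$$
For $k\ge2$ define
$$\gamma_k=\inf_{0<y\le b}\frac{I(y)}{y^k}>0.$$
Hoeffding [7, proof of Theorem 1] evaluated the case $k=2$:
$$\gamma_2=\frac{a(1-a)}{1-2a}\log\frac{1-a}{a}\le\frac12,$$
with the value $1/2$ at $a=1/2$.

**Lemma 3.** *(a) If $f$ has mean zero under $\pi$, then $\log E_\pi e^f\le E_\pi f^2/(4\gamma_2)$.*

*(b) Every law $\nu$ on the covariate levels satisfies $\mathrm{KL}(\nu\|\pi)\ge\gamma_k\|d\nu/d\pi-1\|_2^k$. Also $I(y)\ge\gamma_k|y|^k$ on $[-1/b,b]$.*

*(c) For $0\le\sigma<1$ we have $Ee^{\sigma pI(\bar\zeta)}\le C_\sigma$. Every possible value $y$ of $\bar\zeta$ has probability at least $e^{-pI(y)}/(p+1)$.*

Thus for $\gamma_k/2<\beta<\gamma_k$, the function $\exp(\beta p\bar\zeta^k)$ is bounded in some $L^r$ with $r>1$ but is exponentially large in $L^2$. The first property lets us match its moments with a bounded hazard, and the second violates (2).

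For the matching upper bounds we must show that every hazard below the threshold has $\|\lambda^*\|_r\le C$ for some $r>2$. This takes different arguments for $k=2$ and $k\ge3$.

### 3.2. Bounding two splits using moment matching

Let $N$ be standard normal, and define
$$\mathcal K(s)=\frac{\mathbb E(s-N^2)_+}{\mathbb E(N^2-s)_+},\qquad s\ge1.$$
This function increases continuously and strictly from 1 to $\infty$. It is the smallest ratio of a reweighting of the normal law that raises its second moment to $s$.

Let the vector $\xi_i=\xi_i(x_i)$ list an orthonormal basis of the mean-zero grid functions of $x_i$, and let $\xi$ be the concatenation of these vectors. For $k=2$ we can write
$$F^*=c_0+\langle h,\xi\rangle+\tfrac12\langle\xi,J\xi\rangle,$$
where $J$ is symmetric with zero diagonal blocks. Define the local fields $w_i=h_i+\sum_jJ_{ij}\xi_j$. Lemma 1(a) gives
$$c_0^2+|h|^2+\tfrac12\|J\|_{\rm HS}^2\le B^2,\qquad\sum_iE|w_i|^2\le2B^2.\tag{6}$$
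For $\tau>0$ let $L=\{i\ge1:E|w_i|^2\le\tau\}$. At most $1+2B^2/\tau$ coordinates lie outside $L$. The key fact is that the ratio of the hazard limits the spectrum of $J$ on $L$.

**Lemma 4.** *Let $s\ge1$ and $1-1/s<\theta_0<1$. There is a $\tau>0$ with the following property. For every $p$ and every hazard with $E\lambda=1$ and ratio at most $\mathcal K(s)$, all eigenvalues of $J_{LL}$ are at most $\theta_0$.*

The proof is an approximate Gaussian integration by parts, in the manner of Stein's method for spin systems [4]. It needs no high-temperature assumption, because (1) controls all of its error terms. The next lemma turns the spectral bound into integrability. It uses the decoupling argument familiar from the Hanson–Wright inequality [17].

**Lemma 5.** *Let $M$ be a symmetric block matrix indexed by covariates, with zero diagonal blocks. If $\|M\|_{\rm HS}\le B'$ and all its eigenvalues are at most $\gamma\in(0,\gamma_2)$, then $Ee^{\langle\xi,M\xi\rangle}\le C(B',\gamma)$.*

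### 3.3. Bounding three or more splits using mean-field approximation

Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$, and put
$$\kappa_k=\frac{k!\,\gamma_k}{\mathbb E|\mathrm{He}_k(N)|}.$$
For a hazard $1+\delta\ell$ with $\delta$ small, the natural approximation to $F^*$ is $\delta\Pi\ell$. The next lemma controls all functions close to this approximation. A continuity argument will show that $F^*$ is one of them.

**Lemma 6.** *Let $k\ge3$, let $r,\kappa,A>0$ satisfy $r\kappa<2\kappa_k$, and put $\delta=\frac12\kappa p^{1-k/2}$. As $p\to\infty$, $Ee^{rF}\to1$ uniformly over all $\ell$ with $|\ell|\le1$ and all $F\in\mathcal F_k$ with $\|F-\delta\Pi\ell\|_2\le A\delta^2$.*

The proof reduces to product measures by correlation rounding [15], following Jain, Koehler and Risteski [10].

### 3.4. Formal statements of thresholds

**Proposition 2** (Sharp thresholds). *Under Assumption 1 the following hold.*

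*(i) Stumps. For every $K$, $\sup_p\mathcal C_1(p,K)<\infty$.*

*(ii) Two splits. Let $K_*=\mathcal K\big(1/(1-\gamma_2)\big)$. Then*
$$\sup_p\mathcal C_2(p,K)<\infty\ \text{ if }K<K_*,\qquad\liminf_{p\to\infty}\frac{\log\mathcal C_2(p,K)}p>0\ \text{ if }K>K_*.$$

*(iii) Three or more splits. Let $k\ge3$ and $K_p=1+\kappa p^{1-k/2}$ with $\kappa>0$. Then*
$$\sup_p\mathcal C_k(p,K_p)<\infty\ \text{ if }\kappa<\kappa_k,\qquad\liminf_{p\to\infty}\frac{\log\mathcal C_k(p,K_p)}p>0\ \text{ if }\kappa>\kappa_k.$$

The table gives $K_*$ for $q$ equally likely levels. The last two columns correspond to the default quantile grids of [20] and [14].

| $q$ | 2 | 3 | 10 | 256 |
|---|---|---|---|---|
| $K_*$ | 4.88 | 4.06 | 1.84 | 1.05 |

As $q$ grows, $K_*-1$ is of order $(\log q)/q$. On fine grids, two splits therefore already fail for almost constant hazards. For balanced binary covariates, $\kappa_3\approx2.67$.

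Since $\mathcal C_k$ is nondecreasing in $K$, part (iii) gives exponential growth for every fixed $K>1$, at a rate that does not vanish as $K\downarrow1$. From five splits onwards we can find the rate exactly.

**Proposition 3** (Maximal growth). *Under Assumption 1, for all $k$ and $K$,*
$$\limsup_{p\to\infty}\frac{\log\mathcal C_k(p,K)}p\le\log\frac1a .$$
*If $k\ge5$ and $K>1$, the limit exists and equals $\log(1/a)$.*

For equally likely levels and $k\ge5$, the oracle constant is thus $d^{1+o(1)}$, where $d$ is the total number of grid cells.

## 4. Consequences for tree-based implementations

### 4.1. Uncensored data and finite samples

For $k\ge3$ the lower bound does not rely on the censoring used to realize Assumption 1. Nor does it need a sample large enough to visit every cell.

**Proposition 4.** *Let $k\ge3$ and $\kappa>\kappa_k$. For each $p$, let $X(\cdot)$ be any external covariate process with $X(t)\sim\pi^{\otimes p}$ for all $t$, and follow subjects until failure or time 1. There are $c,A>0$ and, for all large $p$, hazards of ratio at most $1+\kappa p^{1-k/2}$ with*
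$$\|\lambda-1\|_\infty\le\kappa p^{1-k/2},\qquad\|\lambda^*-\lambda\|_{\mu,2}^2\ge e^{cp}.$$
*If $n\ge p^A$, then with probability tending to one as $p\to\infty$, $R_n$ attains its minimum over $\mathcal F_k$ and every minimizer $\hat F$ satisfies $\|e^{\hat F}-\lambda\|_{\mu,2}^2\ge e^{cp}$.*

The last statement concerns boosting run to convergence. The stopping rule of [12] keeps $\|F\|_\infty$ below a level of order $\log n$. This postpones the failure to larger samples but does not change the limit $\lambda^*$.

### 4.2. A covariate that moves with time

The guarantee for stumps uses independence between the coordinates. A time-dependent covariate can violate this strongly.

**Proposition 5.** *Let $K>1$ and $d\ge2$. There is a design with $d$ time bins and one covariate with $d$ levels for which*
$$\mathcal C(\mathcal F_1,K)\ge\frac1{16d}\Big(\frac{3K+1}{K+3}\Big)^d.$$

*Proof.* Each subject follows one of two paths. During time bin $j$ the covariate equals $j$ on the first path and $j+1$ modulo $d$ on the second. The $2d$ visited cells form a cycle. Let $\lambda=K$ on the cells $(j,j)$ and $\lambda=1$ elsewhere. Put $\eta=(K-1)/4$, and define $\varepsilon$ by
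$$(K-\eta)^d=(1+\eta)^{d-1}(1+\eta/\varepsilon).$$
Then $1/\varepsilon\ge\{(K-\eta)/(1+\eta)\}^d=\{(3K+1)/(K+3)\}^d$. Thin the at-risk process so that the cell $(d,1)$ has exposure $\varepsilon m$ and all other visited cells have a common exposure $m$.

Consider the function equal to $K-\eta$ on the diagonal, $1+\eta/\varepsilon$ on $(d,1)$, and $1+\eta$ on the other visited cells. Its logarithm has zero alternating sum around the cycle, so it has the form $f(t)+g(x)$ there. Its residuals, multiplied by exposure, alternate between $-\eta m$ and $\eta m$. Hence (1) holds and the function is $\lambda^*$. Finally, $\|\lambda^*-\lambda\|_{\mu,2}^2\ge\eta^2m/\varepsilon$, while the constant 1 has squared error $16\eta^2dm$. ∎

### 4.3. Capping the estimator

In all of our examples the large error is carried by cells of very small exposure. Under Assumption 1 it can always be removed by a cap. Let $\bar\Lambda\ge\Lambda_U$. After rescaling, Lemma 1(c) gives
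$$\|(\hat\lambda_{\rm boost}\wedge\bar\Lambda)-\lambda\|_{\mu,2}^2\le C\inf_{F\in\mathcal F_k}\|e^F-\lambda\|_{\mu,2}^2+o_p(1)$$
for every $k$, where $C$ depends on $\bar\Lambda/\Lambda_L$ but not on $p$. Sandqvist [18] truncates the boosted estimator in proving consistency. Proposition 2 shows that, under misspecification, omitting the cap can cost an exponential factor.

## 5. Discussion

The oracle constant is not monotone in the depth of the trees. It is bounded for stumps, exponential in $p$ for each fixed $k\ge3$ and $K>1$, and equal to one for $k=p+1$. We do not know how it behaves when $k$ grows with $p$.

We have also not treated the critical cases $K=K_*$ and $\kappa=\kappa_k$, or found the exact exponential rates for $k=2,3,4$. Our upper bounds are for product designs on a fixed grid. Proposition 5 shows that any extension to dependent designs must restrict how the covariates move with time.

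## APPENDIX: PROOFS

### Proof of Lemma 1

For all real $y$ we have $e^y-\lambda y\ge|y|/K-C$. Comparing the risks of $F^*$ and $0$ gives $\|F^*\|_1\le C$, and (4) then gives $\|F^*\|_2\le B$.

Let $D=F^*-G$ and $\varepsilon=\|e^G-\lambda\|_2$. By (1),
$$E[(e^{F^*}-e^G)D]=E[(\lambda-e^G)D]\le\varepsilon\|D\|_2.$$
For $M\ge\log(2K)$, the set $A=\{F^*\wedge G<-M\}$ has probability at most $B^2/M^2+4K^2\varepsilon^2$. Choose $M$ large and $\varepsilon_0$ small enough for the last part of (4) to apply. The left side above is then at least $e^{-M}E[D^2\mathbf 1_{A^c}]\ge\frac12e^{-M}\|D\|_2^2$. This proves (a).

Where $D\ge0$, write $\lambda^*-\lambda=\lambda^*(1-e^{-D})+(e^G-\lambda)$. Where $D<0$, write $\lambda-\lambda^*=\lambda(1-e^D)+e^D(\lambda-e^G)$. In both cases
$$|\lambda^*-\lambda|\le(\lambda^*\vee\lambda)|D|+|e^G-\lambda|.$$
It follows that
$$|(\lambda^*\wedge K)-\lambda|\le K\frac{|\lambda^*-\lambda|}{\lambda^*\vee\lambda}\le K|D|+K^2|e^G-\lambda|.$$
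Note that $\|\lambda^*\|_r\ge E\lambda^*=E\lambda\ge1/K$. If $\rho<\varepsilon_0$, take $L^2$ norms in these two displays, apply Hölder's inequality, (3) and (a), and let $\varepsilon\downarrow\rho$. This gives (b) and (c). If $\rho\ge\varepsilon_0$, both follow from the triangle inequality. ∎

### Proof of Lemma 3

Suppose $f$ has mean zero and variance one under $\pi$. If it takes the value $z>0$ on a set of mass $m\ge a$, then Cauchy–Schwarz on the complement gives $1\ge z^2m/(1-m)$. Hence $f\le b$.

By [7, Lemma 2], among variables with mean zero, variance one and upper bound $b$, the two-point variable $\zeta_1$ has the largest moment generating function on $[0,\infty)$. Thus
$$\log E_\pi e^{zf}\le\psi(z):=\log Ee^{z\zeta_1}\qquad(z\ge0).$$
Since $I$ and $\psi$ are convex conjugates, $\psi(z)=\sup_{0\le y\le b}\{zy-I(y)\}\le z^2/(4\gamma_2)$. This proves (a).

For (b), let $y=\|d\nu/d\pi-1\|_2>0$ and $f=(d\nu/d\pi-1)/y$. Then $y=E_\nu f\le b$, and the variational formula for relative entropy gives
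$$\mathrm{KL}(\nu\|\pi)\ge\sup_{z\ge0}\{zy-\psi(z)\}=I(y)\ge\gamma_ky^k.$$
The case $\pi=\mathrm{Ber}(a)$ gives $I(y)\ge\gamma_k|y|^k$.

Chernoff's bound on both tails gives $P\{pI(\bar\zeta)\ge z\}\le2e^{-z}$, which implies the first part of (c). The second part is the usual lower bound for a binomial probability from the method of types. ∎

### Proof of Lemma 4

Put $K=\mathcal K(s)$, and let $Q$ be the probability measure $\lambda^*P$. If $f\in\mathcal F_1$ then $f^2\in\mathcal F_2$, so (1) gives
$$E_Qf^2=E[\lambda f^2]\le KEf^2.\tag{7}$$

Suppose $v$ is a unit eigenvector of $J_{LL}$ with eigenvalue $\theta>\theta_0$. By (6), $\theta\le\sqrt2B$. The eigenvalue equation gives $\theta|v_i|\le(\sum_j\|J_{ij}\|_{\rm HS}^2)^{1/2}$, so $|v_i|\le\sqrt\tau/\theta_0$. Define
$$z_i=\langle v_i,\xi_i\rangle,\qquad Z=\sum_{i\in L}z_i,\qquad W=\sum_{i\in L}\langle v_i,\xi_i-w_i\rangle.$$
Then $W$ equals $(1-\theta)Z$ plus a function of the coordinates outside $L$. By (6) and (7), $E_QZ^2$, $E_QW^2$ and $\sum_iE_Q|w_i|^2$ are bounded uniformly in $\tau$. Also $E_Q|w_i|\le\sqrt{K\tau}$ for $i\in L$.

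*Integration by parts.* Let $V$ equal $\alpha Z$ plus a function of the coordinates outside $L$, with $|\alpha|\le C$. Let $g,g',g''$ be bounded. We claim that
$$E_Q[Wg(V)]=\alpha E_Qg'(V)+O_g(\sqrt\tau).\tag{8}$$

Under $Q$, the law of $x_i$ given the other coordinates is proportional to $e^{\langle w_i,\xi_i\rangle}\pi$. Let $m_i$ and $\Sigma_i$ be the conditional mean and covariance of $\xi_i$. Since $\xi_i$ is bounded, its log moment generating function has uniformly bounded third derivatives. Therefore
$$|m_i-w_i|\le C|w_i|^2,\qquad\|\Sigma_i-\mathrm{Id}\|\le C|w_i|.$$
The variable $V_i=V-\alpha z_i$ does not depend on $x_i$, and $g(V)=g(V_i)+\alpha z_ig'(V_i)+O_g(|v_i|^2)$. Conditioning on the other coordinates yields
$$\begin{aligned}E_Q[\langle v_i,\xi_i-m_i\rangle g(V)]&=\alpha E_Q[\langle v_i,\Sigma_iv_i\rangle g'(V_i)]+O_g(|v_i|^3)\\&=\alpha|v_i|^2E_Qg'(V)+O_g(|v_i|^2\sqrt\tau).\end{aligned}$$
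Sum over $i\in L$. Replacing $m_i$ by $w_i$ costs $O_g(\sum_i|v_i|E_Q|w_i|^2)=O_g(\sqrt\tau)$. This proves (8).

*A lower bound on $E_QZ^2$.* Let $g_M(z)=M\tanh(z/M)$. It satisfies
$$|g_M(z)|\le M\wedge|z|,\quad g_M(z)^2\le zg_M(z),\quad(1-z^2/M^2)_+\le g_M'(z)\le1,\quad|z-g_M(z)|\le z^2/M.$$
Apply (8) first with $V=Z$ and then with $V=W$:
$$E_Q[Wg_M(Z)]\ge1-K/M^2-O_M(\sqrt\tau),\qquad E_Q[g_{M^2}(W)^2]\le1-\theta_0+O_M(\sqrt\tau).$$
Splitting $W$ into $g_{M^2}(W)$ and the remainder gives
$$E_Q[Wg_M(Z)]\le\{E_Q[g_{M^2}(W)^2]\,E_QZ^2\}^{1/2}+E_QW^2/M.$$
Fix $s'$ with $s<s'<1/(1-\theta_0)$. Taking $M$ large and then $\tau$ small, these three inequalities force $E_QZ^2>s'$.

*An upper bound on $E_QZ^2$.* By (7),
$$E_QZ^2-s'=E[\lambda(Z^2-s')]\le\Lambda_L\{KE(Z^2-s')_+-E(s'-Z^2)_+\}.$$
Under $P$, the variable $Z$ has variance one and is a sum of independent centred terms of size $O(\sqrt\tau)$. The Berry–Esseen theorem gives $E(s'-Z^2)_+=\mathbb E(s'-N^2)_++O(\sqrt\tau)$. Since $EZ^2=1$, the same approximation holds for $E(Z^2-s')_+$.

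The expression in braces is thus $\{K-\mathcal K(s')\}\mathbb E(N^2-s')_++O(\sqrt\tau)$, which is negative for small $\tau$. This contradicts the lower bound. ∎

### Proof of Lemma 5

Lemma 3(a) gives $Ee^{\langle u,\xi\rangle}\le e^{|u|^2/(4\gamma_2)}$ for vectors $u$ indexed by covariates. Let $\Gamma$ be positive semidefinite with eigenvalues $\omega_j<\gamma_2$, and let $g$ be an independent standard normal vector. Then
$$Ee^{\langle\xi,\Gamma\xi\rangle}=\mathbb E_gEe^{\sqrt2\langle\Gamma^{1/2}g,\xi\rangle}\le\prod_j(1-\omega_j/\gamma_2)^{-1/2}.\tag{9}$$

Choose conjugate exponents $r,r'$ with $r\gamma<\gamma_2$, and then $\varepsilon>0$ with $32r'^2\varepsilon^2\le\gamma_2^2$. Split $M=M_1+M_2$ spectrally, where $M_1$ carries the eigenvalues of modulus greater than $\varepsilon$. Then $M_1$ has rank at most $B'^2/\varepsilon^2$ and trace norm at most $B'^2/\varepsilon$.

Let $D$ be the block diagonal part of $M_2$. It is minus the block diagonal part of $M_1$, so its trace norm is at most $B'^2/\varepsilon$. As $|\xi_i|^2\le1/a$, the form $\langle\xi,D\xi\rangle$ is bounded. With $M_1^+$ the positive part of $M_1$ and $M_3=M_2-D$,
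$$\langle\xi,M\xi\rangle\le\langle\xi,M_1^+\xi\rangle+\langle\xi,M_3\xi\rangle+C.$$
By (9) and the rank bound, $Ee^{r\langle\xi,M_1^+\xi\rangle}\le C$.

The matrix $M_3$ has zero diagonal blocks, operator norm at most $2\varepsilon$, and Hilbert–Schmidt norm at most $B'$. For a uniformly random set $S$ of covariates, let $A_S$ be its $S\times S^c$ submatrix. Then $\langle\xi,M_3\xi\rangle=4\mathbb E_S\langle\xi_S,A_S\xi_{S^c}\rangle$. Jensen's inequality and integration over $\xi_S$ give
$$Ee^{r'\langle\xi,M_3\xi\rangle}\le\max_SE\exp\big(4r'^2|A_S\xi_{S^c}|^2/\gamma_2\big).$$
The matrix $4r'^2A_S^\top A_S/\gamma_2$ has norm at most $\gamma_2/2$ and bounded trace, so (9) bounds the right side by a constant. Hölder's inequality completes the proof. ∎

### Proof of Lemma 6

Choose $r'>r$ with $r'\kappa<2\kappa_k$. Let $\ell_S$ be the ANOVA components of $\Pi\ell$. Put $U=\delta\sum_S\ell_S$, where the sum runs over the $k$-element subsets of $\{1,\dots,p\}$. Only $O(p^{k-1})$ components are omitted, so (5) gives
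$$\|F-U\|_\infty\le C\delta p^{(k-1)/2}+C\delta^2p^{k/2}=O(\sqrt p).\tag{10}$$

*Product measures.* Let $\nu=\bigotimes_{i\ge1}\nu_i$ with $d\nu_i/d\pi=1+f_i$, and put $\bar y^2=p^{-1}\sum_i\|f_i\|_2^2$. Let $e_k$ be the $k$-th elementary symmetric polynomial in $f_1(x_1),\dots,f_p(x_p)$. Orthogonality of the ANOVA components gives
$$E_\nu U=\delta E[\ell e_k]\le\delta E|e_k|.$$
With $s_j=p^{-j/2}\sum_if_i^j$, the variable $p^{-k/2}e_k$ is the coefficient of $z^k$ in $\exp\{\sum_{j\le k}(-1)^{j-1}s_jz^j/j\}$.

The $f_i$ are independent, centred and bounded by $1/a$. Along any sequence on which $\bar y\to y$, the vector $(s_1,\dots,s_k)$ therefore converges in law to $(yN,y^2,0,\dots,0)$, and each of its moments stays bounded. The coefficient of $z^k$ in $\exp(zyN-z^2y^2/2)$ is $y^k\mathrm{He}_k(N)/k!$. By passing to subsequences we get, uniformly in $\nu$,
$$p^{-k/2}E|e_k|=\bar y^k\gamma_k/\kappa_k+o(1).$$
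Jensen's inequality and Lemma 3(b) now give
$$r'E_\nu U\le\gamma_kp\bar y^k+o(p)\le\gamma_k\sum_i\|f_i\|_2^k+o(p)\le\sum_i\mathrm{KL}(\nu_i\|\pi)+o(p).\tag{11}$$

*Reduction to product measures.* Let $X$ have law $Q\propto e^{r'U}\pi^{\otimes p}$, so that
$$\log Ee^{r'U}=r'E_QU-\mathrm{KL}(Q\|\pi^{\otimes p}).$$
Draw independent uniform indices $i_1,i_2,\dots$ from $\{1,\dots,p\}$, and let $\mathcal G_j$ be generated by the first $j$ pairs $(i_l,X_{i_l})$. The conditional entropies $H_j=H(X_{i_{j+1}}\mid i_{j+1},\mathcal G_j)$ are nonincreasing and lie in $[0,\log q]$. With $m=\lceil\sqrt p\rceil$, there is thus a $j<km$ with $H_j-H_{j+k}\le(\log q)/m$.

Let $Q'=Q(\cdot\mid\mathcal G_j)$, and let $\nu$ be the product of its marginals. Apply the chain rule to the next $k$ sampled coordinates, and discard the nonnegative terms with repeated indices:
$$\frac{k!}{p^k}\sum_{|S|=k}\mathbb E\,\mathrm{KL}(Q'_S\|\nu_S)\le\sum_{l=0}^{k-1}(H_j-H_{j+l})\le\frac{k\log q}m.$$
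Since $\sum_S\|\ell_S\|_\infty^2\le C$, the Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E|E_{Q'}U-E_\nu U|\le C\delta p^{k/2}m^{-1/2}=o(p).$$
The mutual information between $X$ and $\mathcal G_j$ is at most $j\log q$. Hence
$$\mathrm{KL}(Q\|\pi^{\otimes p})\ge\mathbb E\,\mathrm{KL}(Q'\|\pi^{\otimes p})-j\log q\ge\mathbb E\sum_i\mathrm{KL}(\nu_i\|\pi)-o(p).$$
Together with (10) and (11), this shows that $Ee^{r'F}\le e^{o(p)}$.

*Removing the subexponential factor.* For every fixed $\varepsilon>0$ we now have
$$E[e^{rF}\mathbf 1\{F>\varepsilon p\}]\le e^{-(r'-r)\varepsilon p+o(p)}\to0.$$
By (3), $\|F\|_j\le Cj(j/p)^{k/2-1}$ for real $j\ge2$. For $1\le z\le\varepsilon p$ take $j=(r+2)z$. If $\varepsilon$ is small, then $\|F\|_j\le z/e$, and Markov's inequality gives $P(F>z)\le e^{-(r+2)z}$.

The variables $e^{rF}\mathbf 1\{F\le\varepsilon p\}$ are therefore uniformly integrable. They tend to 1 in probability because $\|F\|_2=O(\delta)$. All estimates are uniform in $\ell$ and $F$. ∎

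### Proof of Proposition 2

**Upper bounds.** By Lemma 1(b), it suffices to bound $\|\lambda^*\|_r$ for some $r>2$. Every cell has probability at least $a_0a^p$, and $E\lambda^*=E\lambda$. Thus
$$\lambda^*\le Ca^{-p},\tag{12}$$
so any finite set of values of $p$ can be ignored.

(i) Normalize $E\lambda=1$. Then $F^*$ is a bounded constant plus independent centred terms $f_i$ with $\sum_i\|f_i\|_\infty^2\le CB^2$. Hoeffding's lemma bounds $Ee^{rF^*}$ for every $r$.

(ii) Normalize $E\lambda=1$ and write $K=\mathcal K(s)$. The condition $K<K_*$ means that $1-1/s<\gamma_2$. Choose $\theta_0$ strictly between these numbers, then $r'>r>2$ with $r'\theta_0/2<\gamma_2$, and take $\tau$ from Lemma 4.

Condition on the boundedly many coordinates outside $L$. By (6),
$$F^*=c'+\langle h',\xi_L\rangle+\tfrac12\langle\xi_L,J_{LL}\xi_L\rangle\qquad\text{with }|c'|,|h'|\le C.$$
Lemma 5 with $M=r'J_{LL}/2$ bounds the exponential of the quadratic term in $L^{r'}$. Lemma 3(a) bounds the exponential of the linear term in every $L^j$. Hölder's inequality gives $\|\lambda^*\|_r\le C$.

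(iii) Normalize $\lambda=1+\delta\ell$ with $|\ell|\le1$ and $\delta=\frac12\kappa p^{1-k/2}$. Choose $r>2$ with $r\kappa<2\kappa_k$. For $s\in[0,1]$ let $F_s$ be the risk minimizer for the hazard $1+s\delta\ell$. It is continuous in $s$ by the implicit function theorem, and $F_0=0$. Lemma 1(a) with $G=0$ gives $\|F_s\|_2\le C\delta$.

Suppose $Ee^{rF_s}\le2$. By (1), Hölder's inequality and (3),
$$\|F_s-s\delta\Pi\ell\|_2=\|\Pi(e^{F_s}-1-F_s)\|_2\le\|F_s^2(1+e^{F_s})\|_2\le A\delta^2$$
for a constant $A$. Lemma 6, applied to $s\ell$, then gives $Ee^{rF_s}\le3/2$ once $p$ exceeds a constant. The continuous function $s\mapsto Ee^{rF_s}$ starts at 1 and avoids $(3/2,2]$. Hence $Ee^{rF_1}\le3/2$.

**Lower bounds.** We construct uniformly bounded hazards for which $\|\lambda^*\|_2$ is exponentially large. This suffices, since $\rho\le\|\lambda-1\|_2\le C$.

Let $Z=\sqrt p\,\bar\zeta$. For $F\in\mathcal F_k$, the conditional expectation $E[F\mid Z]$ is a polynomial in $Z$ of degree at most $k$. To see this, condition on all the $\zeta_i$ and then average over permutations. Consequently, if $u$ is a function of $Z$, then $\Pi u$ is its projection onto the span of $1,Z,\dots,Z^k$. The Gram matrix of these functions converges to the nonsingular Gaussian one.

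(ii) Let $K>K_*$. Choose $s$ so that $\mathcal K(s)<K$ and $\theta=1-1/s$ lies in $(\gamma_2,2\gamma_2)$. Put
$$G=\tfrac12\theta Z^2-\tfrac12\log s,\qquad\lambda_0(z)=c_1\big[1+(\mathcal K(s)-1)\mathbf 1\{z^2>s\}\big],$$
with $c_1$ chosen so that $\mathbb E\lambda_0(N)=1$.

By Lemma 3, $e^G$ is bounded in $L^r$ for some $r>1$. The central limit theorem then shows that $E[e^GZ^j]$ tends to $1,0,s$ for $j=0,1,2$. By the definition of $\mathcal K(s)$, the moments $E[\lambda_0(Z)Z^j]$ have the same limits. Hence $\|\Pi(e^G-\lambda_0(Z))\|_2\to0$.

Lemma 2 provides $\lambda=\lambda_0(Z)+v$ with $\|v\|_\infty\to0$ and $\Pi\lambda=\Pi e^G$. For large $p$ this hazard has ratio at most $K$, and $\lambda^*=e^G$. Finally, $\theta y^2>I(y)$ for some $y$, so Lemma 3(c) shows that $Ee^{2G}$ grows exponentially.

(iii) Let $\kappa>\kappa_k$. Choose $\kappa'$ with $\kappa_k<\kappa'<\min(\kappa,2\kappa_k)$, and put
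$$\delta=\tfrac12\kappa'p^{1-k/2},\qquad\ell=\operatorname{sign}\mathrm{He}_k(Z),\qquad G=\delta\Pi\ell.$$
The coefficients of the polynomial $\Pi\ell$ converge to those of the corresponding Gaussian projection. In particular, the leading one tends to $\mathbb E|\mathrm{He}_k(N)|/k!=\gamma_k/\kappa_k$.

Put $\beta=\kappa'\gamma_k/(2\kappa_k)$, which lies in $(\gamma_k/2,\gamma_k)$. For any $\varepsilon>0$, the lower powers of $Z$ are bounded by $\varepsilon|Z|^k+C_\varepsilon$. Hence, for every $\varepsilon>0$ and all large $p$,
$$|G-\beta p\bar\zeta^k|\le\varepsilon p|\bar\zeta|^k+1.$$
By Lemma 3, $Ee^{2G}$ grows exponentially, while $e^{|G|}$ is bounded in $L^{r'}$ for some $r'\in(1,2)$. Fix $r\in(1,r')$. Since $\|G\|_2\le\delta$, Hölder's inequality and (3) give
$$\|e^G-1\|_r\le C\delta,\qquad\|e^G-1-G\|_r\le C\delta^2.\tag{13}$$
By (4) and Lemma 2 there is a $v$ with $\|v\|_\infty\le C\delta^2$ and $\Pi v=\Pi(e^G-1-G)$. The hazard $\lambda=1+\delta\ell+v$ satisfies $\Pi\lambda=\Pi e^G$, so $\lambda^*=e^G$. Its ratio is at most $1+2\delta+O(\delta^2)$, which is below $K_p$ for large $p$. ∎

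### Proof of Proposition 3

Normalize $E\lambda=1$. By (12), $\|\lambda^*\|_r^2\le Ca^{-2p(r-1)/r}$. Apply Lemma 1(b) and let $r\downarrow2$ to obtain the upper bound.

Now let $k\ge5$ and $0<\sigma<1$. Define the quintic
$$g(y)=(y/b)^4\{\sigma^2I(b)-M(b-y)\}.$$
On $[-1/b,b]$ we have $g\le\sigma^2I(b)$, and this is at most $\sigma I(y)$ in a neighbourhood of $b$. For large $M$, $g\le0$ outside that neighbourhood. Fix such an $M$, so that $g\le\sigma I$ on the whole interval.

Let $G=pg(\bar\zeta)\in\mathcal F_k$. By Lemma 3(c), $e^G$ is bounded in some $L^r$ with $r>1$. Also $|G|\le CZ^4/p$, where $Z=\sqrt p\,\bar\zeta$. Since $|e^G-1|\le|G|(1+e^G)$, Hölder's inequality and (4) give $\|\Pi(e^G-1)\|_2=O(1/p)$.

By Lemma 2, $e^G=\lambda^*$ for a hazard with $\|\lambda-1\|_\infty=O(1/p)$. The event $\bar\zeta=b$ has probability $a^p$, and $I(b)=\log(1/a)$. Therefore $Ee^{2G}\ge a^{-(2\sigma^2-1)p}$. Letting $\sigma\uparrow1$ completes the proof. ∎

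### Proof of Proposition 4

Define $P$ with $\pi_0\propto e^{-t}dt$. Take $\delta,\ell,G,r$ from the lower bound in Proposition 2(iii). For a hazard $\lambda$, the exposure measure is $\omega_\lambda(t,x)e^{-t}dt\,\pi^{\otimes p}(dx)$, where
$$\omega_\lambda(t,x)=\mathbb E\Big[\exp\Big\{-\int_0^t(\lambda(s,X(s))-1)\,ds\Big\}\,\Big|\,X(t)=x\Big].$$
We look for $\lambda=1+\delta\ell+v$, with $v$ a grid function. Condition (1) for $\lambda^*=e^G$ becomes
$$\Pi v=\Pi\big[e^G-1-G+(\omega_\lambda-1)(e^G-\lambda)\big].\tag{14}$$
If $\|v\|_\infty\le\delta$, then $\|\omega_\lambda-1\|_\infty=O(\delta)$, and by (13) the bracket has $L^r$ norm $O(\delta^2)$. By (4) and Lemma 2, the right side of (14) equals $\Pi v'$ for some grid function $v'$ with $\|v'\|_\infty\le C_1\delta^2$.

For large $p$ we have $C_1\delta^2\le\delta$. The sets of such $v'$ are nonempty and convex, and they define a correspondence with closed graph on the finite-dimensional cube $\{\|v\|_\infty\le C_1\delta^2\}$. Kakutani's fixed point theorem gives a solution of (14). The resulting $\lambda$ obeys the stated bounds, and $d\mu/dP$ lies between two positive constants. Hence $\|\lambda^*-\lambda\|_{\mu,2}$ is exponentially large.

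For the finite-sample statement, let $D\in\mathcal F_k$ have $\|D\|_\infty=1$. Since $e^z-1-z\ge z^2/3$ on $[-1,1]$,
$$R_n(G+D)-R_n(G)\ge\dot R_n(D)+\tfrac13\int(e^G\wedge1)D^2d\mu_n,$$
where $\dot R_n$ is the derivative of $R_n$ at $G$. Because $\|G\|_2\to0$, (4) gives $\int(e^G\wedge1)D^2d\mu\ge c\|D\|_2^2$.

Expand $D$ in the product orthonormal basis of $\mathcal F_k$, which consists of $O(p^k)$ uniformly bounded functions. Bounding the variance of each matrix entry shows that replacing $\mu$ by $\mu_n$ changes this quadratic form by $O_p(p^kn^{-1/2})\|D\|_2^2$, uniformly in $D$.

Each coordinate of $\dot R_n$ is an average of $n$ independent variables. They are centred by (1). Their $r$-th absolute moments are bounded, by Jensen's inequality and $\int e^{rG}d\mu\le C$. The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum V_i|^r\le2\sum\mathbb E|V_i|^r$ for independent centred variables and $1\le r\le2$. It gives
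$$|\dot R_n(D)|\le O_p(p^kn^{1/r-1})\|D\|_2$$
uniformly in $D$.

By (5), $\|D\|_2\ge cp^{-k/2}$. So if $n\ge p^A$ with $A$ large, then with probability tending to one, $R_n(G+D)>R_n(G)$ for every such $D$. By convexity [2], $R_n$ attains its minimum and every minimizer satisfies $\|\hat F-G\|_\infty<1$. Thus $\|e^{\hat F}\|_{\mu,2}\ge e^{-1}\|e^G\|_{\mu,2}$, and the claim follows after decreasing $c$. ∎
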